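# Distributional learning at the regression rate: the role of the copula density

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional distribution function is a family of binary regressions, one for each threshold. We ask whether this family can be learned, uniformly over thresholds at each covariate value, as fast as one of its members. Suppose that every member lies in a class $\mathcal F$ and that the copula density is at most $B$. For every $\mathcal F$, we bound the minimax risk in integrated squared Kolmogorov distance from $n$ observations by the distribution-free minimax risk of regression over $\mathcal F$ from $n/B$ observations, up to logarithms and a term $B/n$. The estimator is a hot deck. It needs no smoothness in the response and no condition on the marginals, and the factor $B$ is sharp. Without a copula bound, and under a mild closure condition, uniform consistency is possible if and only if $\mathcal F$ is online learnable. For affine functions on a Hilbert ball, the risk then has exact order $(\log n)^{-2}$. Finally, if the entropy of $\mathcal F$ is controlled under only one covariate distribution, the worst-case effect of the supremum over thresholds is to multiply the entropy exponent by $3/2$.

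**Keywords:** Conditional distribution function; Copula density; Hot-deck imputation; Kolmogorov distance; Minimax rates; Online learnability.

**Mathematics Subject Classification (2020):** 62G05, 62C20, 68Q32

## 1 Introduction

Consider a real response $Y$ and a covariate $X$ in an arbitrary space $\mathcal X$, and write $F(y|x)=\mathrm P(Y\le y\mid X=x)$. For fixed $y$, estimating $F(y|\cdot)$ is a regression problem. In the absence of covariates, the inequality of Dvoretzky et al. (1956) shows that all thresholds together cost no more than one. We study the conditional form of this fact, for the risk

$$
\mathcal R(\widehat F)=\mathrm E\Big\{\sup_y|\widehat F(y|X)-F(y|X)|^2\Big\},\tag{1}
$$

where $X$ is independent of the training sample. Anonymous (n.d., Theorem 4.1) uses this loss to assess deep copula density weighting. The supremum belongs inside the expectation because the relevant thresholds usually depend on $x$. For example, (1) controls the conditional coverage of all prediction intervals read from $\widehat F$ at once.

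Earlier results fall into three groups. The first uses local empirical distributions, as in kernel smoothing (Stute, 1986; Hall et al., 1999) and isotonic estimation under a Hölder condition (Mösching and Dümbgen, 2020). Such estimators can control the supremum, but their rates rest on ordinary smoothness in $x$. The second group averages the error over $y$ or takes the supremum outside the expectation (Pic et al., 2023; Schmidt-Hieber and Zamolodtchikov, 2024; Madrid Padilla et al., 2025; Kunkel et al., 2026). Regression rates are then available, in some cases for general classes. However, converting an averaged squared error to (1) by monotonicity raises the rate to the power $2/3$. The third group estimates a function of the pair $(x,y)$ with a neural network and uses it to reweight the observed responses (Anonymous, n.d.; Lang et al., 2026). These bounds exploit low-dimensional structure, but they also pay for complexity in $y$. They assume that the dependence is bounded, for instance through the copula density $\rho_0=\mathsf dP_{X,Y}/\mathsf d(P_X\otimes P_Y)$.

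We show that the cost of complexity in $y$ can be removed for every function class, whereas the restriction on dependence generally cannot. We work in the distribution regression model (Foresi and Peracchi, 1995), in which $F(y|\cdot)$ belongs to a class $\mathcal F$ for every $y$.

There are three main results. First, if $\rho_0\le B$, then distributional learning from $n$ observations is no harder than regression from $n/B$ observations, up to logarithms. Second, without this bound, learnability is governed by the sequential fat-shattering dimension, which characterizes online learning. Many classes that are easy for regression then become impossible to learn. Third, the first result needs regression to be easy under every covariate distribution. If this is known for only one distribution, there is a polynomial cost, whose worst-case exponent we determine.

Section 2 constructs the estimator. Sections 3, 4 and 5 present the three results in turn. All proofs are in the supplemental material (SM).

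## 2 Conditional distribution estimation with minimum spread weighting

The data $\{(X_i,Y_i)\}_{i=1}^n$ are drawn independently from $P$. Throughout, $\mathcal F$ is a class of functions from $\mathcal X$ to $[0,1]$ that contains the constants $0$ and $1$. The constants $c,C>0$ are absolute unless stated otherwise, and $n$ exceeds an absolute constant. We adopt the usual convention that suprema and selections are measurable.

**Condition 2.1** *There is a set $\mathcal X_0$ with $P_X(\mathcal X_0)=1$ such that, for every $y$, some $f\in\mathcal F$ satisfies $|F(y|x)-f(x)|\le\varepsilon$ for all $x\in\mathcal X_0$.*

An $\varepsilon$-net on a finite set $S$ is a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $\varepsilon$ in the maximum norm on $S$. Let $H_n(\varepsilon)$ be the logarithm of the size of a smallest such net, maximized over all $S$ with at most $n$ points.

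We measure dependence by the *spread*

$$
\Lambda_\gamma=\sup\sum_l\Big\{\sup_{x\in\mathcal X_0}\mathrm P(Y\in I_l\mid X=x)-\gamma\Big\}_+,\qquad\gamma\ge0,\tag{2}
$$

where the outer supremum is over finite families of disjoint intervals. This is a version of the truncated variation (Łochowski, 2013) of the path $y\mapsto F(y|\cdot)$. If $\rho_0$ exists, we choose $\mathcal X_0$ so that $\rho_0(x,y)P_Y(\mathsf dy)$ is the conditional law on it. Then

$$
\Lambda_\gamma\le\int\sup_x\rho_0(x,y)\,P_Y(\mathsf dy)\le\sup\rho_0 .\tag{3}
$$

The integral is the exponential of the maximal leakage of Issa et al. (2020). It can be finite when $\rho_0$ is unbounded, as in Gaussian regression with a bounded mean function.

Let $m=\lfloor n/3\rfloor$. At a query point $x$, the estimator is computed in three steps.

**Step 1.** Let $t_1<\dots<t_J$ be the distinct values of the donors $Y_{2m+1},\dots,Y_{3m}$. Define $\ell(y)$ as the least $j$ with $y\le t_j$, and set $\ell(y)=J$ for $y>t_J$. Let $S$ be the multiset $\{X_1,\dots,X_{2m-1},x\}$, and let $\mathbb P_S$ denote the average over $S$. Take a smallest $\varepsilon$-net $\mathcal N$ on $S$. A *band* is a family of nonempty intervals

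$$
A(z)=[\,g(z)-g'(z)-4\varepsilon,\ g(z)-g'(z)+4\varepsilon\,]\cap[0,1],\qquad z\in S,
$$

with $g,g'\in\mathcal N$.

**Step 2.** Consider two bands $A$ and $A'$. Where $A(z)$ and $A'(z)$ are disjoint, let $a(z)\in A(z)$ and $b(z)\in A'(z)$ be their closest points. Elsewhere, set $a(z)=b(z)=1$. For $0\le i<j\le J$, define

$$
D(A,A')=\mathbb P_S\frac{(b-a)^2}{a+b},\qquad
U_{ij}(A,A')=\sum_{l=1}^m\frac{b-a}{a+b}(X_l)\Big[\mathbb 1\{i<\ell(Y_l)\le j\}-\frac{a+b}2(X_l)\Big].
$$

Put $\delta=32(2\log|\mathcal N|+3\log n)/m$. The band $A$ is *retained* for $(i,j)$ if $U_{ij}(A,A')<0$ for every $A'$ with $D(A,A')>\delta$.

**Step 3.** Call functions $0=G_0\le\dots\le G_J=1$ on $S$ *admissible* if each difference $G_j-G_i$, $i<j$, lies in a band retained for $(i,j)$. Choose an admissible $\widehat G$ that minimizes

$$
\max\sum_l\Big\{\max_S(G_{j_l}-G_{i_l})-\gamma\Big\}_+,\tag{4}
$$

where the outer maximum is over disjoint index intervals $(i_l,j_l]$. The admissible set is compact. If it is empty, put $\widehat G_j=j/J$. The estimator is

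$$
\widehat F(y|x)=\sum_{j=1}^J\mathbb 1(t_j\le y)\{\widehat G_j(x)-\widehat G_{j-1}(x)\}.\tag{5}
$$

The net is selected using only the multiset $S$, and the minimizer using only $S$ and the retained bands. Like copula density weighting, (5) puts nonnegative weights on observed responses, so sampling from it is a hot deck.

**Theorem 2.1** *Let $\varepsilon>0$ and $1/n\le\gamma\le1$. Under Condition 2.1,*

$$
\mathcal R(\widehat F)\le C\gamma^2+C\log^2(2/\gamma)\Big\{\varepsilon^2+(1+\Lambda_\gamma)\frac{H_n(\varepsilon)+\log n}{n}\Big\}.
$$

The entropy in Theorem 2.1 is that of a single regression function, although a different member of $\mathcal F$ may be used at each threshold. The estimator does not use $\Lambda_\gamma$. Since Condition 2.1 allows approximation error, $\mathcal F$ may be a class of neural networks.

Step 2 is estimation by robust tests, in the manner of Birgé (2006). Its purpose here is to keep the approximation error in the maximum norm. A least squares bound would contribute $\varepsilon^2$ for every response interval, and these terms would accumulate. Step 3 prevents the remaining errors from forming large spikes at different covariate values for different intervals.

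The method extends to vector responses, whose dimension affects only the constant and the logarithm.

**Theorem 2.2** *Let $Y\in\mathbb R^q$ and $\rho_0\le B$. Suppose that Condition 2.1 holds with $\varepsilon>0$ for all $y\in(-\infty,\infty]^q$. Then there is an estimator with*

$$
\mathcal R(\widehat F)\le C_q(\log n)^{2q}\big[\varepsilon^2+B\{H_n(\varepsilon)+\log n\}/n\big].
$$

## 3 Reduction to regression with a bounded copula density

From now on $Y$ is real. Let $R_n(\mathcal F,B)$ be the minimax value of (1) over all laws that satisfy Condition 2.1 with $\varepsilon=0$ and have $\rho_0\le B$. For $B=\infty$, the dependence is unrestricted. Our benchmark is the distribution-free regression risk

$$
r_k(\mathcal F)=\inf_{\widehat f}\ \sup_{\mu}\ \sup_{f\in\mathcal F}\mathrm E\|\widehat f-f\|_{L_2(\mu)}^2 ,
$$

based on $k$ independent pairs $(X_i,f(X_i)+\xi_i)$, with $X_i\sim\mu$ and independent standard normal errors $\xi_i$. The general lower bounds use the following closure property.

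**Condition 3.1** *If $f\in\mathcal F$, $s,t\ge0$ and $s+t\le1$, then $s+tf\in\mathcal F$.*

This holds for convex classes. It also holds for the $[0,1]$-valued networks of a given architecture with an affine output layer.

**Theorem 3.1** *(i) For every class $\mathcal F$, every $1\le B\le n/2$ and $k=\lfloor n/B\rfloor$,*

$$
R_n(\mathcal F,B)\le C(\log n)^5\{r_k(\mathcal F)+1/k\}.
$$

*(ii) Under Condition 3.1, $R_n(\mathcal F,B)\ge c\,r_n(\mathcal F)/\log n$ for every $B\ge2$.*

Under Condition 3.1 and for fixed $B\ge2$, the two minimax risks therefore agree up to logarithms. Theorem 3.1 assumes no particular growth of the entropy. Any distribution-free rate for regression, whatever method attains it, carries over to the whole conditional distribution. The next result shows that the effective sample size $n/B$ cannot be improved.

**Theorem 3.2** *Let $\mathcal F$ consist of all nonincreasing functions from $\mathbb R$ to $[0,1]$. For $2\le B\le n$,*

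$$
c(B/n)^{2/3}\le R_n(\mathcal F,B)\le C(B/n)^{2/3}\log^3n .
$$

For a high-dimensional example, take the compositional model used in deep learning theory. Let $\mathcal F_{\rm comp}$ consist of the scalar functions $g_r\circ\dots\circ g_0$ on $[0,1]^d$, where each $g_i$ maps into a unit cube of fixed dimension. Each coordinate of $g_i$ depends on at most $d_i$ arguments and lies in a fixed $\beta_i$-Hölder ball, large enough to contain $0$, $1$ and the coordinate maps. Put

$$
\kappa=\max_i\frac{d_i}{\beta_i\prod_{l>i}\min(\beta_l,1)} .
$$

**Corollary 3.1** *For $1\le B\le n$, with a constant that depends on the class parameters but not on $d$,*

$$
R_n(\mathcal F_{\rm comp},B)\le C\log^2n\,\big\{(B/n)^{2/(2+\kappa)}+B\log(nd)/n\big\}.
$$

*In contrast, $R_n(\mathcal F_{\rm comp},\infty)\ge1/16$ whenever $d\ge n$.*

The exponent is the one that Schmidt-Hieber (2020) obtains for a single regression function. Here even the active covariates may change with $y$.

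To compare with deep copula density weighting, suppose that $\rho_0(\cdot,y)$ is a $\beta$-Hölder function of $d_0$ unknown coordinates, uniformly in $y$. Then so is $F(y|\cdot)$, and the exponent is $2\beta/(2\beta+d_0)$. For the same squared loss, Anonymous (n.d.) states the exponent $\beta/(2\beta+d_\star)$. That result assumes joint smoothness, and $d_\star$ is an effective dimension of the pair $(X,Y)$.

## 4 Learnability without a bound on the copula density

Corollary 3.1 shows that removing the copula bound can destroy consistency. We now identify the classes for which this happens.

Points $x_1,\dots,x_k$ are *$\varepsilon$-shattered* if there are levels $s_i$ such that each sign vector $\sigma$ admits $f\in\mathcal F$ with $\sigma_i\{f(x_i)-s_i\}\ge\varepsilon$ for all $i$. The fat-shattering dimension $V(\varepsilon)$ is the supremum of such $k$. The sequential fat-shattering dimension is defined in the same way, except that $(x_i,s_i)$ may depend on $\sigma_1,\dots,\sigma_{i-1}$, so that these pairs form a binary tree. It is finite at every scale if and only if $\mathcal F$ is online learnable under absolute loss (Rakhlin et al., 2015).

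A *$\gamma$-ladder* of length $k$ consists of a level $u$, points $x_1,\dots,x_k$ and functions $f_1,\dots,f_k\in\mathcal F$ such that

$$
f_i(x_j)\le u\quad(i<j),\qquad f_i(x_j)\ge u+\gamma\quad(i\ge j).
$$

Let $T(\gamma)$ be the supremum of the lengths of $\gamma$-ladders.

**Lemma 4.1** *If Condition 2.1 holds with $\varepsilon=0$, then $\Lambda_\gamma\le T(\gamma)$ for every $\gamma>0$.*

Thus a class with short ladders limits the dependence by itself, and Theorem 2.1 applies with $T(\gamma)$ in place of $B$. The next theorem shows that short ladders are also necessary.

**Theorem 4.1** *Suppose that Condition 3.1 holds. For fixed $2\le B<\infty$, $R_n(\mathcal F,B)\to0$ if and only if $V(\varepsilon)<\infty$ for all $\varepsilon>0$. For $B=\infty$, the following are equivalent:*

*(a) $R_n(\mathcal F,\infty)\to0$;*

*(b) $T(\gamma)<\infty$ for all $\gamma>0$;*

*(c) $\mathcal F$ is online learnable.*

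The observations in Theorem 4.1 are independent and identically distributed. The sequential structure comes from the order of the response values. The equivalence of (b) and (c) is known: it goes back to Shelah and Hodges for sets (Hodges, 1997; Alon et al., 2019), and Daskalakis and Golowich (2022) treat real functions. The new statement is their equivalence with (a).

Even for an online learnable class, the rate can change from polynomial to logarithmic.

**Theorem 4.2** *Let $\mathcal X$ be the unit ball of $\ell_2$, and let $\mathcal F$ consist of the affine functions from $\mathcal X$ to $[0,1]$. Then $R_n(\mathcal F,B)\le C(B/n)^{1/2}\log^4n$ for $1\le B\le n$, whereas*

$$
c(\log n)^{-2}\le R_n(\mathcal F,\infty)\le C(\log n)^{-2}.
$$

This class is the feature-space form of kernel regression with a bounded kernel. Accuracy $\eta$ at any one threshold takes polynomially many observations in $1/\eta$. Accuracy $\eta$ in Kolmogorov distance takes $\exp\{\Theta(1/\eta)\}$.

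## 5 Estimation under a single covariate distribution

The benchmark $r_k(\mathcal F)$ involves a supremum over covariate distributions. To examine its role, let $R_n(\mathcal F,B;\mu)$ be the minimax risk with the added restriction $P_X=\mu$.

**Condition 5.1** *For some $A,\alpha>0$ and all $0<\varepsilon\le1$, the class $\mathcal F$ has an $\varepsilon$-net in $L_2(\mu)$ with at most $\exp(A\varepsilon^{-\alpha})$ elements.*

Under this condition, regression with design $\mu$ has risk $O(n^{-2/(2+\alpha)})$ (Yang and Barron, 1999).

**Theorem 5.1** *Under Condition 5.1 and for $1\le B<\infty$,*

$$
R_n(\mathcal F,B;\mu)\le C_{A,B,\alpha}\,n^{-2/(2+3\alpha/2)}\log^2n .
$$

*For every $\alpha>0$, there are $\mu$ and $\mathcal F$ satisfying Condition 5.1 for which $R_n(\mathcal F,2;\mu)\ge c\,n^{-2/(2+3\alpha/2)}$.*

In the lower bound, each threshold is hard to estimate on its own small set of covariates. The supremum in (1) collects the errors from all these sets. A distribution-free benchmark accounts for this possibility, because it allows the design to concentrate on any one of them.

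## 6 Discussion

A bounded copula density makes the conditional distribution as easy to learn as one regression function, even when nothing is assumed about its regularity in the response. Without the bound, the criterion becomes online learnability.

These results concern sample size. The estimator searches over a net, and we make no claim of computational efficiency. The logarithmic factors have not been optimized. For $B=\infty$, our bounds decide consistency but do not give the exact rate for every class. It remains open whether (5) can be replaced by a procedure that only calls a standard network training routine.

## References

Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi, and David Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

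Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

Lucien Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42(3):273–325, 2006.

Constantinos Daskalakis and Noah Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In *STOC*, 2022.

Aryeh Dvoretzky, Jack Kiefer, and Jacob Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27(3):642–669, 1956.

Silverio Foresi and Franco Peracchi. The conditional distribution of excess returns: an empirical analysis. *Journal of the American Statistical Association*, 90(430):451–466, 1995.

Jürgen Forster, Niels Schmitt, Hans Ulrich Simon, and Thorsten Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.

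Peter Hall, Rodney C. L. Wolff, and Qiwei Yao. Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, 94(445):154–163, 1999.

Wilfrid Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

Ibrahim Issa, Aaron B. Wagner, and Sudeep Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3):1625–1657, 2020.

Lea Kunkel, Mathias Trabs, and Tilmann Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

Junjun Lang, Yukun Liu, and Jing Qin. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664, 2026.

Rafał M. Łochowski. On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloquium Mathematicum*, 132:121–138, 2013.

Carlos Misael Madrid Padilla, Oscar Hernan Madrid Padilla, and Sabyasachi Chatterjee. Risk bounds for distributional regression. arXiv preprint, 2025.

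Alexandre Mösching and Lutz Dümbgen. Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics*, 14(1):24–49, 2020.

Romain Pic, Clément Dombry, Philippe Naveau, and Maxime Taillardat. Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. *International Journal of Forecasting*, 39(4):1564–1572, 2023.

Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

Johannes Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

Johannes Schmidt-Hieber and Petr Zamolodtchikov. Generative modelling via quantile regression. arXiv:2409.04231, 2024.

Winfried Stute. Conditional empirical processes. *The Annals of Statistics*, 14(2):638–647, 1986.

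Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27(5):1564–1599, 1999.

## Supplemental Material

Besides the inequalities of Fano and Bernstein, we use two standard results. The first is the covering bound of Alon et al. (1997), in the form

$$
H_n(\varepsilon)\le C\{1+V(\varepsilon/8)\}\log^2(2n/\varepsilon),\qquad0<\varepsilon\le1.\tag{S1}
$$

The second is the following case of Assouad's lemma (Tsybakov, 2009, Chapter 2). Suppose that laws $P_\sigma$, $\sigma\in\{0,1\}^N$, share a covariate distribution that gives mass $1/N$ to each of $N$ disjoint cells. Suppose that $F_\sigma(y_l|x)=s_l+\sigma_l\Delta$ on cell $l$, for fixed $y_l$ and $s_l$. If changing one bit changes the law of the sample by at most $1$ in Kullback–Leibler divergence, then the minimax value of (1) over this family is at least $c\Delta^2$.

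### S.1 Proofs for Section 2

**Proof of Theorem 2.1.** Write $\Lambda=\Lambda_\gamma$ and $F_j(x)=\mathrm P\{\ell(Y)\le j\mid X=x\}$. Thus $F_0=0$, $F_J=1$ and $F_j=F(t_j|\cdot)$ otherwise.

*Discretization.* Call the components of $\mathbb R\setminus\{t_1,\dots,t_J\}$ gaps, and put $p_I(x)=\mathrm P(Y\in I\mid X=x)$. For each $y$, the events $\{Y\le y\}$ and $\{t_{\ell(Y)}\le y\}$ differ only when $Y$ lies in one particular gap. Hence

$$
\sup_y|\widehat F(y|x)-F(y|x)|\le\max_j|\widehat G_j(x)-F_j(x)|+\max_{I\text{ gap}}p_I(x).
$$

Since $p^2\le4\gamma^2+2p(p-\gamma)_+$ for $p\ge0$, definition (2) gives

$$
\mathrm E\max_Ip_I(X)^2\le4\gamma^2+2\Lambda\,\mathrm E\max_IP_Y(I)\le4\gamma^2+C\Lambda\frac{\log n}n.\tag{S2}
$$

For the last inequality, write the donors as quantile transforms of uniform variables. The preimage of a gap is an interval containing none of these variables. Thus $P_Y(I)$ is at most their largest spacing, even when $P_Y$ has atoms.

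*Tests.* The estimator does not use observation $2m$, so we may take $X_{2m}$ as the query point. Condition on the donors and on the unordered pairs $\{X_l,X_{m+l}\}$, $l\le m$. This fixes $S$, the bands and $\delta$, and $S\subset\mathcal X_0$ almost surely. The observations $(X_l,Y_l)$, $l\le m$, remain independent, with $X_l$ uniform on its pair.

Fix $i<j$ and put $p=F_j-F_i$. By Condition 2.1, $p$ lies in some band $A$. Take another band $A'$, and at a given point of $S$ put

$$
t=\frac{b-a}{4(a+b)},\qquad h=\frac{(b-a)^2}{a+b}\le1 .
$$

If $t>0$ then $p\le a$, and if $t<0$ then $p\ge a$. In all cases, $p(e^t-1)\le a(e^t-1)\le a(t+t^2)$. A Bernoulli variable $Z$ with mean $p$ therefore satisfies

$$
\mathrm Ee^{t\{Z-(a+b)/2\}}\le e^{-t(b-a)/2+at^2}\le e^{-h/16}\le1-h/32 .
$$

Averaging within pairs and multiplying across pairs yields

$$
\mathrm P\{U_{ij}(A,A')\ge0\}\le\mathrm Ee^{U_{ij}(A,A')/4}\le e^{-mD(A,A')/32}.
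$$

There are at most $n^2$ index pairs and $|\mathcal N|^2$ bands $A'$. By the choice of $\delta$, with probability at least $1-1/n$ every $F_j-F_i$ lies in a retained band. We work on this event. The sequence $(F_j)$ is then admissible, so (4) is at most $\Lambda$ for both $F$ and $\widehat G$.

Put $\widehat p=\widehat G_j-\widehat G_i$ and $e_{ij}=(|\widehat p-p|-16\varepsilon)_+$. As $U_{ij}$ is antisymmetric, any two retained bands satisfy $D\le\delta$. Apply this to retained bands containing $p$ and $\widehat p$. Their intervals have length at most $8\varepsilon$. Where $e_{ij}>0$, the intervals are therefore disjoint, $|b-a|\ge e_{ij}$, and $a,b$ lie between $p$ and $\widehat p$. It follows that

$$
\mathbb P_Se_{ij}^2\le2\delta\max_S(p\vee\widehat p).\tag{S3}
$$

*Chaining.* Let $v(j)$ be the sum of the values of (4) for $F$ and $\widehat G$, using only index intervals inside $(0,j]$. Then $v$ is nondecreasing, $v(0)=0$ and $v(J)\le2\Lambda$. Appending $(i,j]$ to optimal families inside $(0,i]$ shows that

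$$
\max_S(p\vee\widehat p)\le v(j)-v(i)+\gamma.\tag{S4}
$$

Let $K=\lceil\log_2(1/\gamma)\rceil$, so that $2^{-K}\le\gamma<2^{1-K}$. For $0\le k\le K$, let $\pi_k(j)$ be the least $i$ with $\lfloor2^kv(i)\rfloor=\lfloor2^kv(j)\rfloor$. Put $\pi_{-1}(j)=0$. Call the nonempty intervals $(\pi_{k-1}(j),\pi_k(j)]$ the links of level $k$.

A link is determined by its right endpoint, so level $k$ has at most $2^{k+1}\Lambda+1$ links. For each of them, $\max_S(p\vee\widehat p)\le2^{2-k}$. This is trivial for $k=0$ and follows from (S4) otherwise. By (S3),

$$
\mathbb P_S\max_{\text{level }k}e_{ij}^2\le(2^{k+1}\Lambda+1)2^{3-k}\delta\le16(1+\Lambda)\delta .
$$

The interval $(0,j]$ is the disjoint union of at most one link per level and the remainder $(\pi_K(j),j]$. By (S4), both increments over the remainder lie in $[0,2\gamma]$. Minkowski's inequality now gives

$$
\Big(\mathbb P_S\max_j|\widehat G_j-F_j|^2\Big)^{1/2}\le2\gamma+(K+1)\big\{16\varepsilon+4\sqrt{(1+\Lambda)\delta}\big\}.\tag{S5}
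$$

Finally, $\widehat G$ is invariant under permutations of $X_{m+1},\dots,X_{2m}$. Its expected loss at $X_{2m}$ equals its expected average loss over these $m$ points, which is at most twice the expected average over $S$. The exceptional event contributes at most $1/n$. Combining (S2) and (S5) with $\log|\mathcal N|\le H_n(\varepsilon)$ proves the theorem. ∎

**Proof of Theorem 2.2.** Apply $\ell$ coordinatewise, using the coordinates of the donors as grids. The conditional probability of an index rectangle is a signed sum of $2^q$ functions, each equal to zero or to some $F(y|\cdot)$. Use bands of half-width $2^{q+1}\varepsilon$ around the corresponding signed sums of net elements. Run Step 2 for each of the at most $n^{2q}$ rectangles, with

$$
\delta=32\{2^q\log|\mathcal N|+(2q+1)\log n\}/m .
$$

Consider cell probabilities $w_c(z)$, $z\in S$, whose sum over every rectangle lies in a retained band. Among these, minimize $\sum_c\max_Sw_c$.

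As before, the true probabilities are feasible with probability at least $1-1/n$. Their objective value is at most $B$. Inequality (S3) holds for each rectangle $I$, with $e_I=(|\widehat p_I-p_I|-2^{q+3}\varepsilon)_+$. Hence $\sum_I\mathbb P_Se_I^2\le4B\delta$ for every partition into rectangles.

There are $O_q(\log^qn)$ products of dyadic partitions of the index ranges. Each lower orthant is a disjoint union of at most one rectangle from each product. The analogue of (S5) is therefore $C_q(\log n)^q(\varepsilon+\sqrt{B\delta})$. The discretization error is at most the sum of the $q$ coordinatewise gap terms, each bounded by (S2) with $\gamma=0$ and $\Lambda\le B$. The same exchangeability argument finishes the proof. ∎

### S.2 Proofs for Section 3

The next lemma converts a regression rate into a dimension bound without convexity. It uses the passage from global to local entropy in Yang and Barron (1999).

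**Lemma S.1** *Let $k\ge2$ and $k^{-1/2}\le\varepsilon\le1$. If $V(\varepsilon)\ge200k\varepsilon^2\log k$, then $r_k(\mathcal F)\ge\varepsilon^2/32$.*

**Proof.** Let $\mu$ be uniform on $V\ge200k\varepsilon^2\log k$ shattered points $x_1,\dots,x_V$. A greedy choice and Hoeffding's inequality give at least $e^{V/8}$ sign vectors at mutual Hamming distance at least $V/4$. The corresponding functions are $\varepsilon$-separated in $L_2(\mu)$. Keep a fraction at least $1/k$ of them whose values at $x_1$ lie in one interval of length $1/k$. Call this set $\mathcal M$.

Put $L=\lfloor\log_2(1/\varepsilon)\rfloor+1\le3\log k$. Let $M$ be the largest size of an $\eta$-separated subset of $\mathcal M$ inside a ball of radius $2\eta$, over $\eta\in\{2^{-1},\dots,2^{-L}\}$. Start from a ball of radius $1$ and cover repeatedly by maximal separated subsets. This covers $\mathcal M$ by at most $M^L$ balls of radius $2^{-L}<\varepsilon$ centered in $\mathcal M$. Each contains only one element of $\mathcal M$, so

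$$
\log M\ge(V/8-\log k)/L\ge8k\varepsilon^2 .
$$

Take a subset and a scale $\eta\ge\varepsilon/2$ that attain $M$. Use the design that equals $\mu$ with probability $\varepsilon^2/(4\eta^2)$ and is concentrated at $x_1$ otherwise. Under this design, the $M$ functions are $\varepsilon/2$-separated. The divergences between their sample laws are at most $(k/2)(4\varepsilon^2+k^{-2})\le3k\varepsilon^2$. By Fano's inequality, any test among them has average error probability at least $1/2$. Hence $r_k\ge\frac12(\varepsilon/4)^2$. ∎

**Proof of Theorem 3.1.** (i) Put $\varepsilon_0^2=33r_k+1/k$. If $8\varepsilon_0>1$, the claim is trivial. Otherwise, Lemma S.1 gives $V(\varepsilon_0)<200k\varepsilon_0^2\log k$, and (S1) gives $H_n(8\varepsilon_0)\le Ck\varepsilon_0^2\log^3n$. Apply Theorem 2.1 with $\varepsilon=8\varepsilon_0$ and $\gamma=1/n$, using (3) and $Bk\le n$.

(ii) Put $M=1+\sqrt{8\log n}$. Given a regression observation $(X,W)$, truncate $W$ to $\overline W\in[-M,M]$. Set $Y=0$ with probability $1/2+\overline W/(2M)$, and $Y=1$ otherwise. We have

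$$
|\mathrm E(\overline W\mid X)-f(X)|\le\mathrm E(|\xi|-M+1)_+\le n^{-4}.
$$

The simulated sample is thus within $n^{-3}$ in total variation of a binary sample with $F(0|x)=1/2+f(x)/(2M)$. This function belongs to $\mathcal F$ and takes values in $[1/2,3/4]$, so the copula density is at most $2$. The estimator $\widehat f=2M\{\widehat F(0|\cdot)-1/2\}$ shows that

$$
r_n\le4M^2\{R_n(\mathcal F,2)+n^{-3}\}.
$$

As $\mathcal F$ contains all constants in $[0,1]$, we have $r_n\ge c/n$, and the last term can be absorbed. ∎

**Proof of Theorem 3.2.** Rounding monotone functions down to multiples of $\varepsilon$ gives $H_n(\varepsilon)\le C\varepsilon^{-1}\log n$. The upper bound follows from Theorem 2.1 with $\varepsilon=(B/n)^{1/3}$ and $\gamma=1/n$.

For the lower bound, put $b=\lfloor B/2\rfloor$ and $v=\lceil(n/b)^{1/3}\rceil$. Let $X$ be uniform on points $x_{lj}$, $l\le b$, $j\le v$, placed on the line in lexicographic order. At $x_{lj}$, let $Y=2l-1$ with probability $3/4-(j-\sigma_{lj})/(4v)$ and $Y=2l$ otherwise, where $\sigma_{lj}\in\{0,1\}$.

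These probabilities lie in $[1/2,3/4]$ and are nonincreasing in $j$. Hence every $F(y|\cdot)$ is nonincreasing, and $\rho_0\le2b\le B$. Changing one bit gives divergence at most $n/(3bv^3)\le1$. Assouad's lemma applies with $\Delta=1/(4v)$. ∎

All lower bounds for $B=\infty$ use the following construction.

**Lemma S.2** *Suppose that $g_0,\dots,g_k\in\mathcal F$ satisfy $g_0\le\dots\le g_k$ on $\{x_1,\dots,x_k\}$, and that $g_j(x_j)-g_{j-1}(x_j)\ge\gamma$ for $1\le j\le k$. Then $R_n(\mathcal F,\infty)\ge\gamma^2(1-1/k)^n/4$.*

**Proof.** Draw $X$ uniformly from $x_1,\dots,x_k$. Draw $L\in\{0,\dots,k+1\}$ with $\mathrm P(L\le j\mid X)=g_j(X)$ for $j\le k$. Set $Y=2L+\sigma_L$, where the parameter $\sigma\in\{0,1\}^{k+2}$ has the uniform prior. Every $F(y|\cdot)$ equals $0$, $1$ or some $g_j$.

The value $F(2j|x_j)$ is $g_j(x_j)$ if $\sigma_j=0$ and $g_{j-1}(x_j)$ if $\sigma_j=1$. Put $w_j=\mathrm P(L=j)$. With probability $(1-w_j)^n$, no observation has $L=j$, and $\sigma_j$ is still a fair bit given the data. The Bayes risk is therefore at least

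$$
\frac{\gamma^2}{4k}\sum_{j=1}^k(1-w_j)^n .
$$

Jensen's inequality and $\sum_jw_j\le1$ give the claim. ∎

For convex $\mathcal F$, subtracting an independent $U(0,1)$ variable from $Y$ gives the same bound with a continuous response.

**Proof of Corollary 3.1.** A uniform change of size $\eta\le1$ in $g_i$ changes the composition by at most $C\eta^{\prod_{l>i}\min(\beta_l,1)}$. A $\beta_i$-Hölder ball in $d_i$ variables has entropy at most $C\eta^{-d_i/\beta_i}$ in the supremum norm. Counting also the choices of active arguments gives $H_n(\varepsilon)\le C(\varepsilon^{-\kappa}+\log d)$. Apply Theorem 2.1 with $\varepsilon=(B/n)^{1/(2+\kappa)}$ and $\gamma=1/n$.

For the lower bound, let $x_j$ have $i$th coordinate $\mathbb 1(i\ge j)$. Apply Lemma S.2 to the zero function followed by the $d$ coordinate maps, with $\gamma=1$. For $d\ge n\ge2$, we have $(1-1/d)^n\ge1/4$. ∎

### S.3 Proofs for Section 4

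**Proof of Lemma 4.1.** Take disjoint nonempty intervals $I_1<\dots<I_k$ and points $x_l\in\mathcal X_0$. Let $a_l$ be the probability, given $X=x_l$, that $Y$ lies to the left of $I_l$. Put $b_l=a_l+\mathrm P(Y\in I_l\mid X=x_l)$ and $L(u)=\{l:a_l<u<b_l-\gamma\}$.

For each $l\in L(u)$, choose $y_l\in I_l$ with $F(y_l|x_l)>u+\gamma$. For $i,j\in L(u)$, monotonicity gives $F(y_i|x_j)\le a_j<u$ when $i<j$, and $F(y_i|x_j)>u+\gamma$ when $i\ge j$. This is a ladder, so $|L(u)|\le T(\gamma)$. Consequently,

$$
\sum_l(b_l-a_l-\gamma)_+=\int_0^1|L(u)|\,\mathsf du\le T(\gamma).
$$

Take the supremum over the points and the intervals. ∎

**Proof of Theorem 4.1.** *Finite $B$.* Suppose that $V$ is finite at every scale. Theorem 2.1, (3) and (S1) give

$$
\limsup_nR_n(\mathcal F,B)\le C\{\gamma^2+\varepsilon^2\log^2(2/\gamma)\}.\tag{S6}
$$

Let $\varepsilon\to0$ and then $\gamma\to0$.

Conversely, suppose that $V(\varepsilon)=\infty$. For arbitrarily large $V$, take the design $\mu$ and the $e^{V/8}$ separated functions from the proof of Lemma S.1. Use binary responses with $F(0|\cdot)=1/2+f/4$, so that $\rho_0\le2$. The mutual information between a uniformly chosen $f$ and the sample is at most $n\log2$. Fano's inequality, with $V\to\infty$, gives $R_n(\mathcal F,B)\ge c\varepsilon^2$.

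*(b) is equivalent to (c).* We include the classical argument. Binary search turns a $\gamma$-ladder of length $2^D$ into a tree of depth $D$ shattered at scale $\gamma/2$. Thus (c) implies (b).

Conversely, suppose that arbitrarily deep trees are shattered at scale $\varepsilon$. A two-colored binary tree of depth $a+b-1$ contains an embedded tree of depth $a$ in the first color or of depth $b$ in the second, by induction on $a+b$. Embedded trees of a shattered tree are shattered.

At stage $i$, take any $f_i$ in the current class and color each node $(x,s)$ according to whether $f_i(x)\ge s$. Pass to a monochromatic embedded tree of at least half the depth, with root $(x_i,s_i)$. If $f_i(x)\ge s$ on this tree, continue with its lower subtree and the functions satisfying $f(x_i)\le s_i-\varepsilon$. Otherwise, continue with its upper subtree and the functions satisfying $f(x_i)\ge s_i+\varepsilon$.

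Arbitrarily many stages are possible. Hence arbitrarily many are of the same type and have $s_i$ in a common interval $[s,s+\varepsilon/2]$. For the first type, $f_i(x_j)\ge s$ when $i\le j$, and $f_i(x_j)\le s-\varepsilon/2$ when $i>j$. For the second, $f_i(x_j)\le s+\varepsilon/2$ when $i\le j$, and $f_i(x_j)\ge s+\varepsilon$ when $i>j$. Reversing the order in the first case, or shifting the function index in the second, gives $T(\varepsilon/2)=\infty$.

*(b) implies (a).* By (c), $V$ is finite at every scale, since it is at most the sequential dimension. Lemma 4.1 now gives (S6) for $B=\infty$.

*(a) implies (b).* Suppose that $T(\gamma)=\infty$, and fix $k$. Divide $[0,1]$ into $k$ equal intervals. In a sufficiently long ladder, color each pair $i<j$ by the intervals containing $f_i(x_j)$ and $f_j(x_i)$. Ramsey's theorem gives a monochromatic subladder, which we index by $0,\dots,2k$. Put

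$$
z_j=x_{2j-1}\quad(1\le j\le k),\qquad g_i=\tfrac12f_{2i}+\frac i{2k}\quad(0\le i\le k).
$$

Condition 3.1 gives $g_i\in\mathcal F$. The difference $f_{2i}(z_j)-f_{2i-2}(z_j)$ is at least $\gamma$ if $i=j$, and at least $-1/k$ otherwise. Lemma S.2 therefore applies with jump $\gamma/2$. Letting $k\to\infty$ gives $R_n(\mathcal F,\infty)\ge\gamma^2/16$ for every $n$. ∎

**Proof of Theorem 4.2.** Each member of $\mathcal F$ has the form $s+\langle w,\cdot\rangle$, with $s\in[0,1]$ and $\|w\|\le1/2$. If $V$ points are $\varepsilon$-shattered, averaging over random signs gives

$$
V\varepsilon\le\mathrm E\sup_f\sum_i\sigma_if(x_i)\le2\sqrt V .
$$

By (S1), $H_n(\varepsilon)\le C\varepsilon^{-2}\log^2(2n/\varepsilon)$. Theorem 2.1 with $\varepsilon=(B/n)^{1/4}$ and $\gamma=1/n$ proves the first claim.

Next we bound $T(\gamma)$. The logarithmic margin of thresholds is known (Forster et al., 2003), and we give a short proof. For a ladder of length $k\ge2$, write

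$$
f_i(x_j)-u-\gamma/2=\langle\widetilde w_i,\widetilde x_j\rangle,\qquad\widetilde w_i=(w_i,s_i-u-\gamma/2),\quad\widetilde x_j=(x_j,1).
$$

These vectors have norm at most $\sqrt2$. Their inner product has the sign of $i-j+1/2$ and magnitude at least $\gamma/2$. The numbers $1/(l+1/2)$, $l\in\mathbb Z$, are the Fourier coefficients of a function of modulus $\pi$. The matrix $\{1/(i-j+1/2)\}$ therefore has norm at most $\pi$. Each of its rows has absolute sum at least $\log k$, so

$$
\frac\gamma2\,k\log k\le\sum_{i,j}\frac{\langle\widetilde w_i,\widetilde x_j\rangle}{i-j+1/2}\le2\pi k .
$$

Thus $T(\gamma)\le e^{4\pi/\gamma}$. For $\gamma=8\pi/\log n$, Lemma 4.1 gives $\Lambda_\gamma\le\sqrt n$. Theorem 2.1 with $\varepsilon=n^{-1/8}$ gives $R_n(\mathcal F,\infty)\le C(\log n)^{-2}$.

For the lower bound, take $k=2^L\in[2n,4n)$. Choose orthonormal vectors $e_I$ indexed by the dyadic subintervals of $\{1,\dots,k\}$. Let $\mathcal D_i$ be the decomposition of $\{1,\dots,i\}$ into at most $L+1$ dyadic intervals, with $\mathcal D_0$ empty. Put

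$$
x_j=\frac1{\sqrt{L+1}}\sum_{I\ni j}e_I,\qquad g_i(x)=\frac12+\frac1{2\sqrt{L+1}}\sum_{I\in\mathcal D_i}\langle e_I,x\rangle .
$$

Then $\|x_j\|=1$, $g_i\in\mathcal F$ and $g_i(x_j)=1/2+\mathbb 1(i\ge j)/\{2(L+1)\}$. Lemma S.2 gives $R_n(\mathcal F,\infty)\ge1/\{32(L+1)^2\}$. ∎

### S.4 Proof of Theorem 5.1

*Upper bound.* Here constants may depend on $A$, $B$ and $\alpha$. Put $\varepsilon=n^{-3/(4+3\alpha)}$ and $K=\lceil\varepsilon^{-2/3}\rceil\le\lceil\sqrt n\rceil$. Split the sample into three parts of size $m$. Form the grid and the labels $\ell$ from $K$ responses in the third part. The squared discretization error has expectation at most

$$
B^2\,\mathrm E\max_{I\text{ gap}}P_Y(I)^2\le CK^{-2}\log^2n .
$$

For each dyadic index interval $I$, put $p_I(x)=\mathrm P\{\ell(Y)\in I\mid X=x\}$. Let $\widehat w_I$ be the frequency of $\ell(Y)\in I$ in the second part, and set

$$
\tau_I=\min\big[1,\ B\{2\widehat w_I+16(\log n)/m\}\big].
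$$

By Chernoff's bound, with probability at least $1-1/n$ we have $p_I\le\tau_I$ on $\mathcal X_0$ for all $I$. Also, $\sum_I\tau_I\le C$ on each dyadic level. Condition on the last two parts and on this event.

On the first part, regress $Z=\mathbb 1\{\ell(Y)\in I\}$ by least squares over differences of two elements of the $L_2(\mu)$-net, truncated to $[0,\tau_I]$. Some candidate is within $2\varepsilon$ of $p_I$. For any candidate $g$, the excess loss $\zeta=(Z-g)^2-(Z-p_I)^2$ satisfies

$$
|\zeta|\le2\tau_I,\qquad\mathrm E\zeta=\|g-p_I\|_{L_2(\mu)}^2,\qquad\mathrm E\zeta^2\le5\tau_I\,\mathrm E\zeta .
$$

Bernstein's inequality and a union bound give

$$
\mathrm E\|\widehat p_I-p_I\|_{L_2(\mu)}^2\le C(\varepsilon^2+\tau_I\varepsilon^{-\alpha}/n).
$$

Estimate $F_j$ by summing $\widehat p_I$ over the dyadic decomposition of $(0,j]$, which uses at most one interval from each of $O(\log n)$ levels. Take running maxima, truncate to $[0,1]$ and set the last value to $1$. These operations produce a distribution function and do not increase the maximal error. Hence

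$$
\mathcal R(\widehat F)\le C\log^2n\,\big(K^{-2}+K\varepsilon^2+\varepsilon^{-\alpha}/n\big)+1/n\le Cn^{-4/(4+3\alpha)}\log^2n .
$$

*Lower bound.* Let $\mu$ be uniform on $[0,1]$. For each $K\in\{2,4,8,\dots\}$, divide $[0,1]$ into $K$ equal blocks, and each block into $v_K=\lceil K^{3\alpha/2}\rceil$ equal cells. Let $\mathcal F$ consist of the constants in $[0,1]$ and all functions

$$
f_{K,j,\sigma}(x)=\frac{j-1/2}K+\frac{\sigma(x)}{4K}\mathbb 1(x\in\text{block }j),\qquad1\le j\le K,
$$

where $\sigma$ is $\{0,1\}$-valued and constant on cells. Such a function is within $K^{-3/2}/4$ of a constant in $L_2(\mu)$. For each $K$ there are at most $K2^{v_K}$ of them. The functions with $K\le\varepsilon^{-2/3}$, together with a grid of constants, form an $\varepsilon$-net of logarithmic size $O(\varepsilon^{-\alpha})$. Thus Condition 5.1 holds.

Take the least $K\in\{2,4,8,\dots\}$ with $K\ge n^{2/(4+3\alpha)}$. Let $Y\in\{1,\dots,2K\}$ have

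$$
F(2j|x)=j/K,\qquad F(2j-1|x)=f_{K,j,\sigma}(x).
$$

Each conditional probability varies with $x$ by a factor of at most $2$, so $\rho_0\le2$. Changing $\sigma$ on one cell changes the law of the sample by divergence at most $n/(3K^2v_K)\le1$. Assouad's lemma with $\Delta=1/(4K)$ gives $R_n(\mathcal F,2;\mu)\ge cn^{-4/(4+3\alpha)}$. ∎
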